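# Golden ratio averaging in Bregman projection methods for strongly monotone variational inequalities: rigidity of smooth kernels and critical step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Chen and Sunthrayuth combined one Bregman projection with golden ratio averaging and proved linear convergence when the condition number is below two. We ask whether stronger averaging can replace this restriction. We consider $L$-Lipschitz, $\mu$-strongly monotone operators on a Hilbert space, and strongly convex kernels with Lipschitz gradient. For $C^4$ kernels in dimension at least three, the answer is positive exactly when the kernel is quadratic. For every other such kernel and any parameters of the step size rule, a single problem on a hyperplane defeats all averaging weights. We also find the order, for large $L/\mu$, of the constant step at which such failure begins. It is $\sqrt{\mu/L^3}$ on every ball where such a kernel is not quadratic, provided the Hessian of its conjugate is Lipschitz on bounded sets. In dimension at least eight it falls to $\mu/L^2$ in the worst case over kernels, even nearly Euclidean ones.

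## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Given $A:H\to H$, the variational inequality asks for $p\in C$ with

$$\langle Ap,y-p\rangle\ge 0,\quad\forall y\in C.\tag{1.1}$$

If $A$ is $L$-Lipschitz and $\mu$-strongly monotone, then $p$ exists and is unique. Cohen [4] showed that, for a $1$-strongly convex kernel $f$, the Bregman projection method

$$w_{n+1}=P_C^f\big(\nabla f^*(\nabla f(w_n)-\gamma Aw_n)\big)$$

converges when $\gamma<2\mu/L^2$.

In the Euclidean case, averaging removes the bound on $\gamma$. Fukushima [5] proved that $P_C(w-\gamma Aw)-w$ is a descent direction of a gap function for every $\gamma>0$ when $A$ is smooth and strongly monotone. This leads to the method

$$w_{n+1}=(1-\lambda_n)w_n+\lambda_nP_C(w_n-\gamma Aw_n).$$

A more general descent framework, also with averaging of points, appears in [14]. For strongly pseudo-monotone operators, the associated flow and its inertial variants were studied in [7, 12] with steps of order $\mu/L^2$.

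Malitsky [8] introduced golden ratio averaging, and Tam and Uteda [11] gave its Bregman form, in which gradients of $f$ are averaged. Wang, Zhang, Chen and Sunthrayuth [13, Algorithm 2] combined it with one Bregman projection and evaluated $A$ at the averaged point. Their linear convergence results [13, Theorems 3.3 and 3.4] assume that $f$ is $\kappa$-strongly convex and that

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\beta D_f(x,y).\tag{1.2}$$

Both results require $L<\beta\kappa$. Thus $L$ must be less than twice the modulus $\beta\kappa/2$ of strong pseudo-monotonicity, whatever the averaging weights are.

This suggests a question: *for which kernels can sufficiently strong averaging replace the restriction on the condition number?* We study it for strongly monotone operators. A Banach space carrying a Lipschitz, strongly monotone operator is isomorphic to a Hilbert space [3, Theorem 2.6], so we work in $H$.

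We prove that, among strongly convex $C^4$ kernels with Lipschitz gradient in dimension at least three, only the quadratic ones have this property. We also prove matching upper and lower bounds, up to constants, for the step size at which averaging stops working. The cause of failure is that an average of gradients corresponds to a point slightly outside $C$, and a skew operator can turn this error into outward motion. A known nonconvergence example for mirror descent [2] uses a specially built kernel on a square. Our main construction starts from a prescribed kernel, and its constraint set is a hyperplane.

Section 2 collects standard facts. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and let $P^f_C(x)$ be the minimizer of $D_f(\cdot,x)$ on $C$.

**Definition 2.1.** A *kernel with constant $M$* is a differentiable function $f:H\to\mathbb R$ such that

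$$\tfrac12\|x-y\|^2\le D_f(x,y)\le\tfrac M2\|x-y\|^2,\quad\forall x,y\in H.$$

It is *quadratic* on an open convex set if $\nabla f$ is affine there.

The normalization $\kappa=1$ only rescales the steps. For a kernel, $\nabla f^*=(\nabla f)^{-1}$ and

$$\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|.$$

If $f\in C^4$, then $f^*\in C^4$ by the inverse function theorem.

**Lemma 2.1** (see [1, 13]). *Let $f$ be a kernel and $p\in C$.*

(a) *A point $y\in C$ equals $P_C^f(\nabla f^*(\xi))$ if and only if $\langle \xi-\nabla f(y),x-y\rangle\le0$ for all $x\in C$.*

(b) *$D_f(p,y)=D_f(p,w)-D_f(y,w)+\langle\nabla f(y)-\nabla f(w),y-p\rangle$.*

(c) *The function $\xi\mapsto D_f(p,\nabla f^*(\xi))$ is convex.*

(d) *The function $F(\xi)=\max_{x\in C}\{\langle\xi,x-p\rangle-f(x)+f(p)\}$ has a $1$-Lipschitz gradient. With $y$ as in* (a), *$\nabla F(\xi)=y-p$ and $F(\xi)\ge D_f(p,y)$.*

The last inequality follows from (a). The function $F$ is the Fenchel coupling of [9].

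## 3. Algorithm and convergence analysis

We use the following conditions:

- $(A_1)$ $f$ is a kernel with constant $M$;
- $(A_2)$ $A$ is $L$-Lipschitz and $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ on $H$, where $\mu>0$;
- $(A_3)$ $\dim H\ge3$ and $f\in C^4$.

Conditions $(A_1)$ and $(A_2)$ imply (1.2) with $\beta=2\mu/M$. The solution of (1.1) is always denoted by $p$.

**Algorithm** ([13, Algorithm 2]). Choose $w_0,x_1\in C$, steps $\gamma_n>0$, and *weights* $\alpha_n\ge0$, $t_n\in(0,1]$ with $\sup_n\alpha_n<1$.

*Step 1.* $w_n=\nabla f^*\big((1-\alpha_n)\nabla f(x_n)+\alpha_n\nabla f(w_{n-1})\big)$.

*Step 2.* $y_n=P_C^f\big(\nabla f^*(\nabla f(w_n)-\gamma_nAw_n)\big)$.

*Step 3.* $x_{n+1}=\nabla f^*\big(t_n\nabla f(y_n)+(1-t_n)\nabla f(w_n)\big)$.

These weights include all those allowed in [13]. The steps are either prescribed or given by

$$\gamma_{n+1}=\min\Big\{\frac{\sigma\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \beta_n\gamma_n+\theta_n\Big\},\tag{3.1}$$

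where $\sigma>0$, $\beta_n\ge1$, $\theta_n\ge0$ and $\sum(\beta_n-1+\theta_n)<\infty$. The quotient is omitted if $Aw_n=Ay_n$.

**Remark 3.1.** Eliminating $x_n$ gives

$$\nabla f(w_{n+1})=(1-\lambda_n)\nabla f(w_n)+\lambda_n\nabla f(y_n),\qquad\lambda_n:=(1-\alpha_{n+1})t_n\in(0,1].\tag{3.2}$$

Thus strong averaging means small $\lambda_n$.

The sequence $\bar\gamma_1=\gamma_1$, $\bar\gamma_{n+1}=\beta_n\bar\gamma_n+\theta_n$ is nondecreasing and has a finite limit $\bar\gamma$. The steps (3.1) converge to a point of $[\min\{\sigma/L,\gamma_1\},\bar\gamma]$; see [13, Remark 3.6].

We begin with two descent estimates. The second uses a variant of the gap function idea of [5].

**Lemma 3.1.** *Assume $(A_1)$ and $(A_2)$. Let $y$ and $w^+$ be obtained from $w$ by Step 2 and (3.2), with parameters $\gamma,\lambda$. Put*

$$s=\gamma L,\quad r=y-w,\quad \hat r=(w^+-w)/\lambda,\quad v=\nabla f(y)-\nabla f(w),$$

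$$V(w)=F(\nabla f(w)-\gamma Aw)+\gamma\langle Aw-Ap,w-p\rangle .$$

*Then $\|y-p\|\le(M+s)\|w-p\|$ and*

$$D_f(p,y)+\gamma\mu\|w-p\|^2\le V(w)\le\big(\tfrac12(M+s)^2+s\big)\|w-p\|^2,\tag{3.3}$$

$$\frac{D_f(p,w^+)-D_f(p,w)}\lambda\le-\gamma\mu\|w-p\|^2+s\|w-p\|\|r\|-\tfrac12\|r\|^2,\tag{3.4}$$

$$\frac{V(w^+)-V(w)}\lambda\le-\gamma\mu\|w-p\|^2+s(\|w-p\|+\|v\|)\|\hat r-r\|+\tfrac\lambda2(1+s)^2\|v\|^2.\tag{3.5}$$

*Proof.* By (1.1), both $F$ and $\nabla F$ vanish at $\nabla f(p)-\gamma Ap$. Lemma 2.1(d) therefore gives the first bound and (3.3).

Let $a=\gamma(Aw-Ap)$. Lemma 2.1(a) and (1.1) yield

$$\langle v,y-p\rangle\le-\langle a,y-p\rangle=-\langle a,w-p\rangle-\langle a,r\rangle.\tag{3.6}$$

Together with Lemma 2.1(b) and (c), this proves (3.4).

Let $b=\gamma(Aw^+-Aw)/\lambda$. Then $\langle b,\hat r\rangle\ge0$ and $\|b\|\le s\|\hat r\|\le s\|v\|$. The argument of $F$ changes by $\lambda(v-b)$, so (3.6) gives

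$$\begin{aligned}\frac{V(w^+)-V(w)}\lambda&\le\langle v-b,y-p\rangle+\tfrac\lambda2\|v-b\|^2+\langle b,w-p\rangle+\langle a,\hat r\rangle+\lambda\langle b,\hat r\rangle\\&\le-\langle a,w-p\rangle+\langle a+b,\hat r-r\rangle-(1-\lambda)\langle b,\hat r\rangle+\tfrac\lambda2\|v-b\|^2.\end{aligned}$$

This implies (3.5). □

**Theorem 3.1.** *Assume $(A_1)$, $(A_2)$ and $0<\inf\lambda_n\le\sup\lambda_n\le\lambda$. Then $w_n$ and $x_n$ converge $R$-linearly to $p$ in each of the following cases.*

(i) *$\gamma_n\equiv\gamma<2\mu/L^2$.*

(ii) *$\gamma_n\equiv\gamma\le1/L$, $\|w_1-p\|\le R$, the Hessian $\nabla^2f^*$ exists and is $\Lambda$-Lipschitz within distance $3M^2R$ of $\nabla f(p)$, and*

$$40M^4(\lambda+\Lambda R\gamma L)\,\gamma L^2\le\mu.\tag{3.7}$$

(iii) *$f$ is quadratic, the steps are constant or given by (3.1), and $\lambda$ is small enough in terms of $M,\mu,L$ and the step parameters.*

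Cases (i) and (iii) are essentially known from [4] and [5]. We include them for comparison.

*Proof.* Since $\|y_n-p\|=O(\|w_n-p\|)$, it suffices to treat $w_n$.

(i) The right side of (3.4) is at most $-(\gamma\mu-s^2/2)\|w-p\|^2$. Hence $D_f(p,w_n)$ decreases geometrically.

(ii) By (i), we may assume $\gamma L^2\ge\mu$. Put

$$\omega=20M^4(\lambda+\Lambda Rs),\qquad U=V+\omega D_f(p,\cdot).$$

Then (3.7) gives $\omega s^2\le\gamma\mu/2$ and $\omega\le1/2$.

We show by induction that $U(w_n)$ and $D_f(p,w_n)$ are at most $4M^2R^2$. For $n=1$ this follows from (3.3) and $(A_1)$. If it holds for $n$, then also $D_f(p,y_n)\le4M^2R^2$. Lemma 2.1(c) gives the same bound for $D_f(p,w_{n+1})$.

Moreover, $w_n$ and $y_n$ lie within $3MR$ of $p$, so $\|w_n-p\|+\|v\|\le9M^2R$. With $\xi=\nabla f(w_n)$,

$$\|\hat r-r\|=\Big\|\int_0^1\big[\nabla^2f^*(\xi+t\lambda_nv)-\nabla^2f^*(\xi+tv)\big]v\,dt\Big\|\le\tfrac\Lambda2\|v\|^2.$$

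Since $\|v\|\le M\|r\|$, the last two terms of (3.5) total at most $\frac\omega4\|r\|^2$. The right side of (3.4) is at most $s^2\|w_n-p\|^2-\frac14\|r\|^2$. Therefore

$$U(w_{n+1})\le U(w_n)-\tfrac12\lambda_n\gamma\mu\|w_n-p\|^2.$$

This closes the induction, and (3.3) gives geometric decay.

(iii) Here $\hat r=r$ and $\|v\|\le M(M+s+1)\|w-p\|$. Thus (3.5) gives

$$V(w^+)\le V(w)-\tfrac12\lambda_n\gamma\mu\|w-p\|^2$$

for small $\lambda$, uniformly for $\gamma$ in compact subsets of $(0,\infty)$. This settles constant steps.

For (3.1), let $\gamma=\lim\gamma_n$, and form $V,y,v,w^+$ at $w_n$ with this $\gamma$. Add the projection inequality for $y_n$, tested at $y$, to $\gamma_n/\gamma$ times the one for $y$, tested at $y_n$. This gives $\|y_n-y\|\le|\gamma_n/\gamma-1|\,\|v\|$, and hence $w_{n+1}-w^+=o(\|w_n-p\|)$.

On the ball of radius $t$ about $p$, the function $V$ has Lipschitz constant $O(t)$. So $V(w_{n+1})=V(w^+)+o(\|w_n-p\|^2)$, and geometric decay follows again. □

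We now construct problems on which no averaging helps. For given steps, or a given rule (3.1), call $(C,A,w_1)$ *resistant* if, starting from $w_0=x_1=w_1\in C$, no choice of weights makes $x_n$ converge weakly to $p$.

Fix $p\in H$, independent vectors $e_1,\dots,e_m$, and $\xi_0\in\nabla f(p)+\operatorname{span}\{e_3,\dots,e_m\}$. Let $\iota:\mathbb R^2\times\mathbb R^{m-2}\to H$ be the linear map sending the standard basis to $(e_i)$. Define

$$h(u,z)=f^*(\xi_0+\iota(u,z))-f^*(\xi_0)-\langle\iota(u,z),p\rangle,\qquad\Phi(u)=\arg\min_zh(u,z).$$

Since $h$ is strongly convex with Lipschitz gradient, $\Phi$ is Lipschitz. Let $J(u_1,u_2)=(-u_2,u_1)$. For a $2\times(m-2)$ matrix $B$ and $\tau>0$, put

$$\begin{gathered}C=\{x:\langle e_i,x-p\rangle=0,\ i\ge3\},\qquad S=\iota\begin{pmatrix}-J&-B\\B^\top&0\end{pmatrix}\iota^*,\\Ax=\tau S(x-p)+\mu(\nabla f(x)-\nabla f(p)).\end{gathered}\tag{3.8}$$

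The operator $S$ is skew. Hence $A$ is $\mu$-strongly monotone and $(\tau\|S\|+\mu M)$-Lipschitz, and $p$ solves (1.1).

**Lemma 3.2.** *Assume $(A_1)$. Apply the algorithm to (3.8) with $w_0=x_1=\nabla f^*(\xi_0+\iota(u,\Phi(u)))$ for some $u\in\mathbb R^2$. Then $w_1\in C$ and $\nabla f(w_n)=\xi_0+\iota(u_n,z_n)$, where*

$$\begin{gathered}u_{n+1}=u_n+\lambda_nv_n,\qquad z_{n+1}=(1-\lambda_n)z_n+\lambda_n\Phi(u_n+v_n),\\v_n=\tau\gamma_n(J\nabla_uh+B\nabla_zh)(u_n,z_n)-\mu\gamma_nu_n.\end{gathered}\tag{3.9}$$

*If $\inf_n|u_n|>0$, then $x_n$ does not converge weakly to $p$.*

*Proof.* If $\nabla f(w)=\xi_0+\iota(u,z)$, then $\iota^*(w-p)=\nabla h(u,z)$. In particular, $w\in C$ exactly when $z=\Phi(u)$.

The vector $\nabla f(w_n)-\gamma_nAw_n$ lies in $\xi_0+\operatorname{ran}\iota$ and has $u$-coordinate $u_n+v_n$. Lemma 2.1(a) shows that $\nabla f(y_n)$ has coordinates $(u_n+v_n,\Phi(u_n+v_n))$. Now (3.2) gives (3.9).

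All $\nabla f(x_n)$ lie in a finite-dimensional affine space. Thus weak convergence of $x_n$ to $p$ would imply norm convergence. Step 1 and $\sup\alpha_n<1$ would then give $u_n\to0$. □

From now on in this section, $m=3$, $\xi_0=\nabla f(p)$, and $e_1,e_2,e_3$ are orthonormal for the inner product $\nabla^2f^*(\xi_0)$. We call $(p;e_1,e_2,e_3)$ a *frame*. Then $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)=I$. Put

$$k(u)=h(u,\Phi(u)),\qquad X=J\nabla k,\qquad P(u)=-h_{zz}(u,\Phi(u))\,\Phi''(u)(X,X).$$

The function $k$ is strongly convex, and the curves $\Gamma_\rho=\{k=\rho^2/2\}$ are counterclockwise periodic orbits of $X$. We write $T=D^3h(0)$ and $Q=D^4h(0)$.

**Lemma 3.3.** *Assume $(A_1)$ and $(A_3)$. For every frame,*

$$\oint_{\Gamma_\rho}P\,du_2=\frac{\pi\rho^4}4\,\Omega+o(\rho^4)\quad\text{as }\rho\to0,$$

*where*

$$\begin{aligned}\Omega={}&Q_{1113}+Q_{1223}+2\big(T_{111}T_{223}+T_{113}T_{122}-2T_{112}T_{123}\big)\\&+2T_{133}(T_{223}-T_{113})-4T_{123}T_{233}.\end{aligned}\tag{3.10}$$

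*Proof.* In this proof $u=(u_1,u_2)$, subscripts on $h,k,\Phi$ denote derivatives, and $a,b,c\in\{1,2\}$. Differentiating $h_z(u,\Phi(u))=0$ twice gives $\nabla\Phi(0)=0$, $\Phi_{ab}(0)=-T_{ab3}$, and

$$P=N_{22}k_1^2-2N_{12}k_1k_2+N_{11}k_2^2,$$

$$N_{ab}=h_{abz}+h_{azz}\Phi_b+h_{bzz}\Phi_a+h_{zzz}\Phi_a\Phi_b.$$

The functions $N_{ab}$ are $C^1$, with $N_{ab}(0)=T_{ab3}$ and

$$N_{ab,c}:=\partial_cN_{ab}(0)=Q_{abc3}-T_{a33}T_{bc3}-T_{b33}T_{ac3}.$$

Also $k_a=u_a+\frac12\sum_{b,c} T_{abc}u_bu_c+O(|u|^3)$. Hence $P=P^{(2)}+P^{(3)}+o(|u|^3)$, where

$$P^{(2)}=T_{223}u_1^2-2T_{123}u_1u_2+T_{113}u_2^2$$

and $P^{(3)}$ is a cubic form. Its coefficients of $u_1^3$ and $u_1u_2^2$ are

$$\begin{aligned}c_{30}&=T_{223}T_{111}-T_{123}T_{112}+N_{22,1},\\c_{12}&=T_{223}T_{122}+2T_{113}T_{122}-2T_{123}T_{112}-T_{123}T_{222}+N_{11,1}-2N_{12,2}.\end{aligned}$$

In a unit direction $\nu\in\mathbb R^2$, the curve $\Gamma_\rho$ has radius $\rho-\frac{\rho^2}6T(\nu,\nu,\nu)+O(\rho^3)$. Integration in polar coordinates over its interior gives

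$$\iint u_c=-\frac{\pi\rho^4}8(T_{11c}+T_{22c})+O(\rho^5),\qquad\iint u_au_b=\frac{\pi\rho^4}4\delta_{ab}+O(\rho^5).$$

The remainder $o(|u|^3)$ contributes $o(\rho^4)$ to the line integral. Green's formula for $P^{(2)}+P^{(3)}$ therefore yields the stated expansion with

$$\Omega=3c_{30}+c_{12}-T_{223}(T_{111}+T_{122})+T_{123}(T_{112}+T_{222}).$$

Substitution gives (3.10). □

**Lemma 3.4.** *Assume $(A_1)$ and $(A_3)$. If $f$ is not quadratic on an open ball $\mathbb B$, then $\Omega\ne0$ for some frame with $p\in\mathbb B$.*

*Proof.* The third derivative of $f^*$ does not vanish identically on the connected open set $\nabla f(\mathbb B)$. Restrict $f^*$ to a three-dimensional affine section of this set on which its third derivative is not identically zero. Call the restriction $g$. Suppose that $\Omega=0$ for all frames in this section.

Fix a point and $e_2$, and rotate $(e_1,e_3)$ through an angle $\varphi$. Every term of (3.10) except $-2T_{133}T_{113}$ has at most four indices in $\{1,3\}$. These terms are therefore trigonometric polynomials of degree at most four.

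The function $c(\varphi)=T_{111}$ has only first and third harmonics, and

$$T_{113}=c'/3,\qquad T_{133}=(c''+3c)/6.$$

If the third harmonic of $c$ is $a\cos(3\varphi+\varphi_0)$, then the sixth harmonic of $\Omega$ is $-a^2\sin(6\varphi+2\varphi_0)$. Hence $a=0$.

It follows that $\ell(x)=D^3g(x,x,x)/\big(3D^2g(x,x)\big)$ is linear on every plane through the origin, and so it is linear. By polarization, at every point of the section,

$$g_{ijk}=\ell_ig_{jk}+\ell_jg_{ik}+\ell_kg_{ij}.\tag{3.11}$$

Taking a trace shows that $\ell$ is a $C^1$ function of the point.

Now use the coordinates of a frame. At its base point, $T_{123}=0$, $T_{iii}=3\ell_i$, and $T_{ijj}=\ell_i$ for $i\ne j$. Differentiating (3.11) gives

$$\partial_2g_{123}=2\ell_1\ell_3,\qquad\partial_3g_{122}=\partial_3\ell_1+\ell_1\ell_3,\qquad\partial_3g_{111}=3(\partial_3\ell_1+\ell_1\ell_3).$$

The first two quantities both equal $Q_{1223}$. Thus $Q_{1223}=2\ell_1\ell_3$ and $Q_{1113}=6\ell_1\ell_3$, and (3.10) becomes

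$$\Omega=16\,\ell_1\ell_3.$$

This vanishes for all frames only if $\ell=0$. Then $D^3g\equiv0$, a contradiction. □

Relation (3.11) is the classical condition characterizing quadrics in affine differential geometry [10]. The next proof adapts the averaging method for perturbed planar Hamiltonian systems [6, Chapter 4] to arbitrary sequences $\lambda_n$.

**Theorem 3.2.** *Assume $(A_1)$ and $(A_3)$. Let $f$ be non-quadratic on an open ball $\mathbb B$, and let $\Theta\ge1$. There is $c=c(f,\mathbb B,\Theta)>0$ with the following property. If $\gamma,L,\mu>0$ and*

$$\gamma\mu\le c\min\{\gamma L,1\}^3,$$

*then there are a hyperplane $C$, an operator $A$ satisfying $(A_2)$, and a point $w_1\in C$, with $p,w_1\in\mathbb B$, such that $(C,A,w_1)$ is resistant for every nondecreasing sequence of steps in $[\gamma,\Theta\gamma]$.*

*Proof.* Choose a frame by Lemma 3.4. By Lemma 3.3, we can fix a small curve $\Gamma=\{k=k_0\}$ in the open unit disc on which $\oint P\,du_2\ne0$. We use (3.8) and start on $\Gamma$ as in Lemma 3.2. If $\Gamma$ is small enough, then $w_1\in\mathbb B$.

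*Choice of $B$.* For $B\in\mathbb R^2$, set

$$Y=(J\nabla_uh_z+Bh_{zz})(u,\Phi(u)),\qquad G=\langle\nabla k,Y\rangle,\qquad q=\tfrac12G\,\Phi''(X,X).$$

Let $\varphi_t$ be the flow of $X$, and let $\Pi$ be its period on $\Gamma$. Then $\oint_\Gamma q\,dt$ equals $-\frac12\langle B,\oint_\Gamma P\nabla k\,dt\rangle$ plus a term independent of $B$. The first component of the vector integral is $\oint P\,du_2\neq0$. So we may fix $B$ with $\oint_\Gamma q\,dt>0$.

The $C^1$ function $\chi(u)=\int_0^\Pi(1-t/\Pi)\,q(\varphi_tu)\,dt$ satisfies

$$q+\langle\nabla\chi,X\rangle=\frac1\Pi\int_0^\Pi q(\varphi_tu)\,dt>0\quad\text{on }\Gamma.$$

Replace $\chi$ by a smooth function close to it in $C^1$. There are $\delta,q_0>0$ such that

$$q+\langle\nabla\chi,X\rangle\ge q_0\quad\text{on }\mathcal N:=\{|k-k_0|\le\delta\}\subset\{0<|u|<1\}.\tag{3.12}$$

Put $\varepsilon=\tau\gamma$ and $\varepsilon_n=\tau\gamma_n$. Assume that $\varepsilon$ is small and that $\gamma\mu\le c_1\varepsilon^3$, where $c_1\le1$. The constants below do not depend on $\varepsilon$, $c_1$, $n$ or the weights.

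*Distance from the constraint.* Let $d_n=z_n-\Phi(u_n)$, so that $d_1=0$. By (3.9),

$$d_{n+1}=(1-\lambda_n)d_n+\big[(1-\lambda_n)\Phi(u_n)+\lambda_n\Phi(u_n+v_n)-\Phi(u_n+\lambda_nv_n)\big].$$

Suppose that $|d_n|\le|u_n|$. Since $\Phi$ and $\nabla h$ are Lipschitz and vanish at zero, there is $K$ such that $|v_n|\le K\varepsilon|u_n|$ and

$$|d_{n+1}|\le(1-\lambda_n+K\lambda_n\varepsilon)|u_n|\le(1-K\lambda_n\varepsilon)|u_n|\le|u_{n+1}|.$$

Thus $|d_n|\le|u_n|$ and $|v_n|\le K\varepsilon|u_n|$ for all $n$. If $|u_n|\le2$, Taylor's formula gives

$$d_{n+1}=(1-\lambda_n)d_n+\lambda_n\big[\tfrac12(1-\lambda_n)\Phi''(u_n)(v_n,v_n)+O(\varepsilon^3)\big].\tag{3.13}$$

We claim that $d_n=O(\varepsilon^2)$ whenever $|u_n|\le1$. Let $j\le n$ be the least index such that $|u_j|,\dots,|u_n|\le2$. By (3.13),

$$|d_n|\le|d_j|\exp\Big(-\sum_{i=j}^{n-1}\lambda_i\Big)+O(\varepsilon^2).$$

If $j=1$, then $d_j=0$. Otherwise $|u_j|\ge3/2$, so the sum is at least $1/(4K\varepsilon)$. The claim follows in both cases.

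*The barrier.* Suppose that $u_n\in\mathcal N$. Then

$$v_n=\varepsilon_nX+\varepsilon_nYd_n-\mu\gamma_nu_n+O(\varepsilon^5)=\varepsilon_nX+O(\varepsilon^3),$$

and $|X|$ is bounded away from zero. Let $\Delta$ denote the increment from $n$ to $n+1$. Using $\langle\nabla k,X\rangle=0$, the strong convexity of $k$, and (3.13), we obtain, for some $c_2>0$,

$$\begin{aligned}\Delta k&\ge\lambda_n\big[\varepsilon_nGd_n+c_2\lambda_n\varepsilon^2-O(c_1\varepsilon^3+\varepsilon^5)\big],\\\varepsilon_n\Delta(Gd)&=\lambda_n\big[-\varepsilon_nGd_n+(1-\lambda_n)\varepsilon_n^3q+O(\varepsilon^4)\big],\\\varepsilon_n^2\Delta\chi&=\lambda_n\big[\varepsilon_n^3\langle\nabla\chi,X\rangle+O(\varepsilon^4)\big].\end{aligned}$$

Add these three relations. The term $c_2\lambda_n\varepsilon^2$ absorbs $-\lambda_n\varepsilon_n^3q$. For small $c_1$ and $\varepsilon$, (3.12) gives

$$\Delta k+\varepsilon_n\Delta(Gd)+\varepsilon_n^2\Delta\chi\ge0.\tag{3.14}$$

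Suppose that $k(u_n)<k_0-\delta$ for some $n$, and take the first such $n$. Let $j<n$ be the last index with $k(u_j)\ge k_0$. Since $k(u_{j+1})<k_0$, we have $k(u_j)\le k_0+O(\varepsilon)$. Hence $u_j,\dots,u_{n-1}\in\mathcal N$.

Sum (3.14) over these indices. The sequence $\varepsilon_i$ is monotone, so summation by parts gives $k(u_n)-k(u_j)\ge-O(\varepsilon^2)$. This is impossible for small $\varepsilon$. Thus $\inf|u_n|>0$, and Lemma 3.2 shows that the triple is resistant.

Finally, take $\varepsilon=\varepsilon_0\min\{\gamma L,1\}$ with $\varepsilon_0\le1/(2\|S\|)$ small enough, and put $c=\min\{c_1\varepsilon_0^3,1/(2M)\}$. Then $\gamma\mu\le c_1\varepsilon^3$ and $\tau\|S\|+\mu M\le L$. □

We can now answer the question of the introduction.

**Theorem 3.3.** *Assume $(A_1)$ and $(A_3)$, and fix any parameters $\gamma_1,\sigma,\beta_n,\theta_n$ in (3.1). The following are equivalent.*

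(a) *The kernel $f$ is quadratic.*

(b) *For every $C$ and every Lipschitz, strongly monotone $A$, the algorithm converges $R$-linearly to $p$ from all starting points whenever $\lambda_n$ is constant and sufficiently small.*

(c) *For every hyperplane $C$, every such $A$ and every $w_0=x_1\in C$, some choice of weights makes $x_n$ converge weakly to $p$.*

*Proof.* Theorem 3.1(iii) gives (a)⇒(b), and (b)⇒(c) is immediate.

Suppose that $f$ is not quadratic. Put $L=\sigma/\bar\gamma$, with $\bar\gamma$ as in Remark 3.1. For an $L$-Lipschitz operator, the quotient in (3.1) is at least $\bar\gamma$. Hence $\gamma_n=\bar\gamma_n$ for all weights. Theorem 3.2, with $\gamma=\gamma_1$, $\Theta=\bar\gamma/\gamma_1$ and small $\mu$, shows that (c) fails. □

For an open ball $\mathbb B$, define the *critical step* $\gamma^*=\gamma^*(f,\mathbb B,\mu,L)$ as the infimum of the constant steps that admit a resistant triple satisfying $(A_2)$ and $p,w_1\in\mathbb B$. We set $\inf\emptyset=\infty$.

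**Theorem 3.4.** *Assume $(A_1)$ and $0<\mu\le L$.*

(i) *Always $\gamma^*\ge2\mu/L^2$. If $f$ is quadratic on $H$, then $\gamma^*=\infty$.*

(ii) *Assume also $(A_3)$, that $\nabla^2f^*$ is Lipschitz on bounded sets, and that $f$ is not quadratic on $\mathbb B$. Then there are $c,c',c''>0$, depending only on $f$ and $\mathbb B$, such that*

$$c'\sqrt{\mu/L^3}\le\gamma^*\le c''\sqrt{\mu/L^3}\qquad\text{whenever }\mu\le cL.$$

*Proof.* Part (i) follows from Theorem 3.1(i) and (iii).

For (ii), let $R=\operatorname{diam}\mathbb B$. One constant $\Lambda>0$ serves in Theorem 3.1(ii) for all $p\in\mathbb B$. Put $c'=\min\{1,(80M^4\Lambda R)^{-1/2}\}$. If $\gamma\le c'\sqrt{\mu/L^3}$, then $\gamma L\le1$ and (3.7) holds for small $\lambda$. This gives the lower bound.

For the upper bound, apply Theorem 3.2 with $\Theta=1$ and $\gamma=\sqrt{\mu/(cL^3)}$. □

**Remark 3.2.** In finite dimensions, the Lipschitz assumption in (ii) follows from $(A_3)$. Also, for a constant step $\gamma\le1/L$, taking $\lambda$ and $R$ small in (3.7) shows that $p$ is locally attracting. The failure in Theorem 3.2 is therefore invisible to linearization at the solution.

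## 4. Examples

Both examples are analytic; we report no numerical experiments.

**Example 4.1.** On $\mathbb R^3$, let $f(x)=\frac12\|x\|^2+\sum_i\log\cosh x_i$. Then $M=2$ and

$$f^*(\xi)=\tfrac14\|\xi\|^2+\tfrac1{192}\sum_i\xi_i^4+O(\|\xi\|^6).$$

Take $p=0$, and let $e_1,e_2,e_3$ have length $\sqrt2$ and directions $(2,-1,0)$, $(0,0,1)$, $(1,2,0)$. Then $T=0$, $Q_{1223}=0$ and $\Omega=Q_{1113}=3/25$. So the resistant problems of Theorem 3.2 can be posed on the plane $x_1+2x_2=0$.

**Example 4.2.** We show that the general bound $2\mu/L^2$ has the correct order.

*Let $M>1$, $\dim H\ge8$ and $\mathbb B=\{\|x\|<2\}$. There is $c=c(M)>0$ such that, for $\mu\le cL$,*

$$\frac{2\mu}{L^2}\le\inf_f\gamma^*(f,\mathbb B,\mu,L)\le\frac{\mu}{cL^2},$$

*where the infimum runs over all $C^\infty$ kernels with constant $M$.*

Only the upper bound needs proof. It suffices to work in $\mathbb R^8$ and to extend $f$ by $\frac12\|\cdot\|^2$ on the orthogonal complement.

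Write points as $(u,z)$, with $u\in\mathbb R^2$ and $z=(z',z'')\in\mathbb R^4\times\mathbb R^2$. Choose smooth compactly supported maps $\psi$ and $\mathsf m$ with $\psi(z)=1$ for $|z|\le1$ and $\mathsf m(u)=u$ for $|u|\le2$. For $\varepsilon,\delta\in(0,1]$, put

$$\phi(u)=\tfrac1{\sqrt2}\Big(\cos\tfrac{u_1}\varepsilon,\sin\tfrac{u_1}\varepsilon,\cos\tfrac{u_2}\varepsilon,\sin\tfrac{u_2}\varepsilon\Big),$$

$$h_0=\tfrac12|u|^2+\tfrac12|z|^2+\delta\psi(z/\varepsilon)\Big[-\varepsilon\langle\phi(u),z'\rangle+\langle\mathsf m(u),z''\rangle\big(\delta\varepsilon-\langle\phi(u),z'\rangle\big)\Big].$$

The last term is $\delta\varepsilon^2$ times a function of $(u,u/\varepsilon,z/\varepsilon)$ with bounded derivatives. Hence $\|\nabla^2h_0-I\|\le K\delta$ for an absolute constant $K$. Fix $\delta\le1/10$ with $K\delta\le(M-1)/(M+1)$. Then $f^*=h_0/(1+K\delta)$ defines a kernel with constant $M$.

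At a point with $z=(\delta\varepsilon Z,0)$ and $|Z|\le1$, write $\vartheta=1-\langle\phi(u),Z\rangle\in[0,2]$. There,

$$\nabla_zh_0=\big(\delta\varepsilon(Z-\phi(u)),\ \delta^2\varepsilon\vartheta\,\mathsf m(u)\big),\qquad|\nabla_uh_0-u|\le\delta^2\varepsilon.$$

So $\Phi(u)=(\delta\varepsilon\phi(u),0)$. Since $|\phi|\equiv1$, we also have $\nabla h_0(u,\Phi(u))=(u,0)$.

Apply Lemma 3.2 with $p=\xi_0=0$, the standard basis, and $B(z',z'')=40\delta^{-2}z''$. Take a constant step with $\tau\gamma=(1+K\delta)\varepsilon$, and assume that $\varepsilon$ is small and $\gamma\mu\le\varepsilon^2/120$. Start at a point with $|u|=1$, so that $w_1\in\mathbb B$. Then $z_n=(\delta\varepsilon Z_n,0)$ with $|Z_n|\le1$. Dropping the index $n$, we have

$$v=\varepsilon J\nabla_uh_0+40\varepsilon^2\vartheta\,\mathsf m(u)-\gamma\mu u,\qquad Z^+=(1-\lambda)Z+\lambda\phi(u+v).$$

Suppose that $1/2\le|u|\le2$. Then $\varepsilon/3\le|v|\le3\varepsilon$, and therefore

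$$|\phi(u+v)-\phi(u)|^2\ge\frac{2|v|^2}{\pi^2\varepsilon^2}\ge\frac1{45}.$$

We also have the identities

$$2\vartheta=|\phi(u)-Z|^2+1-|Z|^2,\qquad\Delta|Z|^2=\lambda\big[1-|Z|^2-(1-\lambda)|Z-\phi(u+v)|^2\big].$$

With the triangle inequality, they give $2\lambda\vartheta\ge\lambda(1-\lambda)/90+\Delta|Z|^2$. Consequently,

$$\begin{aligned}\tfrac12\Delta|u|^2=\lambda\langle u,v\rangle+\tfrac{\lambda^2}2|v|^2&\ge\lambda\varepsilon^2\Big(10\vartheta+\frac\lambda{18}-\frac1{50}-\frac1{30}\Big)\\&\ge\lambda\varepsilon^2\Big(\frac1{18}-\frac1{50}-\frac1{30}\Big)+5\varepsilon^2\Delta|Z|^2\ \ge\ 5\varepsilon^2\Delta|Z|^2.\end{aligned}$$

If instead $|u|>2$, then $|v|\le|u|/2$, so $|u^+|\ge1$. By induction,

$$|u_n|^2-10\varepsilon^2|Z_n|^2\ge1-10\varepsilon^2$$

for all $n$ and all weights. Hence the triple is resistant.

Finally, take $\gamma=\mu/(cL^2)\le1/L$ and $\varepsilon=\varepsilon_0\gamma L$. Here $\varepsilon_0\le1/(4\|S\|)$ is small and $c=\min\{\varepsilon_0^2/120,1/(2M)\}$. Then $\gamma\mu\le\varepsilon^2/120$, and $A$ is $L$-Lipschitz. □

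## 5. Conclusions

For Lipschitz, strongly monotone operators and kernels satisfying $(A_1)$, the effect of the averaging in [13, Algorithm 2] is as follows.

(i) Among $C^4$ kernels in dimension at least three, it can replace the restriction on the condition number exactly for the quadratic ones.

(ii) On a ball where such a kernel is not quadratic, the critical step has order $\sqrt{\mu/L^3}$ for large $L/\mu$, provided $\nabla^2f^*$ is Lipschitz on bounded sets.

(iii) In dimension at least eight, the worst critical step over kernels with a fixed constant $M>1$ has order $\mu/L^2$ for large $L/\mu$. This is the same order as without averaging.

These results concern admissible steps, and we claim no acceleration. We have not decided the rigidity question in dimension two or for kernels below $C^4$. The counterexamples satisfy (1.2), but the convergence results are proved only for strongly monotone operators.
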